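# Why Does Coupled Structured Matrix Factorization Recover the Super-Resolution Image? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled structured matrix factorization (CoSMF) is a common way to fuse a multispectral and a hyperspectral image. For noiseless data, Liu, Wu and Ma bounded the pixelwise error of every global CoSMF solution under sparsity, pure-pixel and spectral dominance conditions. This paper gives a short, elementary proof of their theorem, with the same hypotheses and a smaller bound. The proof rests on one observation: when the reconstructed image is expanded in the true endmembers, its coefficients are almost non-negative. An example shows that the constant in the new bound cannot be lowered.

## 1 Introduction

Hyperspectral super-resolution (HSR) combines two views of one scene: a multispectral (MS) image with many pixels but few bands, and a hyperspectral (HS) image with many bands but few pixels. The target is a super-resolution (SR) image that is fine in both respects. A popular approach is to factor the two observations jointly, as in the coupled non-negative factorization of Yokoya *et al.* [1] and the box- and simplex-constrained CoSMF of Wei *et al.* [2].

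Recovery guarantees for HSR are known for a decoupled matrix method [3] and for tensor models [4], lately even without co-registration [5]. For the CoSMF of [2], the guarantee is due to Liu, Wu and Ma [6], and theirs is the only proof of it that we know. They show, by pivoting and induction, that the matrix linking a solution to the true factors is nearly a permutation. They then carry Euclidean error bounds through the inverse of that matrix. This takes a block partition, a norm bound on an off-diagonal block, and lower bounds on the singular values of the matrix and of its principal submatrices, which come from a theorem of Varah [7].

In this paper we prove the theorem of [6] without these tools. A pigeonhole argument replaces the induction, and a single one-sided scalar inequality replaces the block analysis and Varah's theorem. The proof is self-contained. The ingredients it shares with earlier work are identified at the end of Section 5.

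Our notation follows [6]. A matrix $X$ has entries $x_{ij}$ and columns $x_j$, and $X_{\mathcal J}$ consists of the columns indexed by $\mathcal J$. For a vector $x$, the subvector indexed by $\mathcal J$ is $x^{\mathcal J}$. We write $\mathcal J^c=\{1,\dots,N\}\setminus\mathcal J$, and $\mathcal U^{m\times n}$ for the set of non-negative $m\times n$ matrices whose columns each sum to one. A product of two such matrices is again of this kind.

## 2 Model

The SR image has $M$ bands and $L$ pixels, and is a linear mixture of $N$ materials:
$$
\bar X=\bar A\bar S,\qquad \bar A\in[0,1]^{M\times N},\qquad \bar S\in\mathcal U^{N\times L}.
$$
The columns of $\bar A$ are the spectra of the materials (the endmembers), and $\bar s_j$ lists their proportions (the abundances) in pixel $j$. The noiseless MS and HS observations are
$$
Y_{\rm M}=F\bar X,\qquad Y_{\rm H}=\bar XG.
$$
Here $F\in\mathbb R^{M_{\rm M}\times M}$ merges bands, and $G\in\mathcal U^{L\times L_{\rm H}}$ forms each HS pixel as a weighted average of SR pixels. Every SR pixel takes part in at least one average, so that
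$$
\gamma_j:=\max_{1\le i\le L_{\rm H}} g_{ji}\in(0,1],\qquad j=1,\dots,L.
$$

## 3 Problem Statement

Given $Y_{\rm M}$, $Y_{\rm H}$, $F$ and $G$, the CoSMF problem of [2] is
$$
\min_{A\in[0,1]^{M\times N},\ S\in\mathcal U^{N\times L}}\ \|Y_{\rm M}-FAS\|_F^2+\|Y_{\rm H}-ASG\|_F^2. \tag{1}
$$
Different minimizers may give different images $AS$ [6, Sec. 6]. We therefore want a bound on each pixel error $\|\bar A\bar s_j-As_j\|_2$ that is valid for all global minimizers.

## 4 The Main Result

We use the four assumptions of [6]. Put
$$
\bar A'=F\bar A,\qquad \bar S'=\bar SG\in\mathcal U^{N\times L_{\rm H}}.
$$
Let $K$ be the Kruskal rank of $\bar A'$, that is, the largest $K\le N$ for which every $K$ columns of $\bar A'$ are linearly independent. The first assumption excludes redundant materials.

**Assumption 1.** *Both $\bar A$ and $\bar S'$ have rank $N$.*

The second ensures that the MS sensor can tell apart the materials present in any one HS pixel. It forces $K\ge1$, since no column of $\bar S'$ is zero.

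**Assumption 2.** *No column of $\bar S'$ has more than $K$ nonzero entries.*

The third gives each material a pure HS pixel.

**Assumption 3.** *We have $\bar S'_{\mathcal K}=I$ for some index set $\mathcal K$.*

The fourth asks, for each ordered pair of materials, for a band in which the first is dark and the second is bright.

**Assumption 4.** *Each column of $\bar A$ has an entry below $1/N$, and*
$$
\epsilon:=\max_{i\ne j}\ \min_{k:\ \bar a_{ki}<1/N}\ \frac{1-\bar a_{kj}}{1-N\bar a_{ki}}<\frac1{4N}.
$$

The conditioning of $\bar A'$ enters through
$$
\kappa_K=\max_{|\mathcal J|=K}\frac{\sigma_{\max}(\bar A'_{\mathcal J^c})}{\sigma_{\min}(\bar A'_{\mathcal J})},
\qquad
\kappa=\max_{1\le|\mathcal J|\le N}\frac{\sigma_{\max}(\bar A'_{\mathcal J^c})}{\sigma_{\min}(\bar A'_{\mathcal J})},
$$
where $\mathcal J\subseteq\{1,\dots,N\}$ and an empty matrix has norm zero. By the definition of $K$, the constant $\kappa_K$ is finite. The constant $\kappa$ is the one used in [6]; if one of its denominators vanishes, (3) below is read as $+\infty$.

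**Theorem 1.** *Let $N\ge2$, let Assumptions 1–4 hold, and put $\eta=\epsilon/(1-2N\epsilon)$. For every global minimizer $(A,S)$ of (1) and every pixel $j$,*
$$
\|\bar A\bar s_j-As_j\|_2\le\frac{\eta}{\gamma_j}\,\sigma_{\max}(\bar A)\sqrt{1+\kappa_K^2}\,\sqrt{N-K}. \tag{2}
$$
*In particular,*
$$
\|\bar A\bar s_j-As_j\|_2\le\epsilon\,\sigma_{\max}(\bar A)\sqrt{1+\kappa^2}\left(4+\frac2{\gamma_j}\right)C, \tag{3}
$$
*where $C=N/2$ if $K\ge N/2$, and $C=\sqrt{K(N-K)}$ otherwise.*

Inequality (3) is Theorem 1 of [6]. It follows from (2), even with the term $4$ deleted, because
$$
\eta\le2\epsilon,\qquad \kappa_K\le\kappa,\qquad \sqrt{N-K}\le\sqrt{K(N-K)}\le C.
$$
It remains to prove (2).

## 5 Proof of Theorem 1

We begin by expanding the reconstructed image in the true endmembers. The true factors give the value zero in (1), so a minimizer satisfies $FAS=\bar A'\bar S$ and $ASG=\bar A\bar S'$. The pure-pixel columns of the second equation read
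$$
AR=\bar A,\qquad\text{where } R:=(SG)_{\mathcal K}\in\mathcal U^{N\times N}. \tag{4}
$$
As $\bar A$ has rank $N$, the matrix $R$ is invertible. Put $Z=R^{-1}S$, so that $AS=\bar AZ$. Substituting this into the two equations, and cancelling $\bar A$ in the second, gives
$$
\bar A'Z=\bar A'\bar S,\qquad ZG=\bar S'. \tag{5}
$$
The columns of $Z$ sum to one, since $\mathbf 1^TZ=\mathbf 1^TRZ=\mathbf 1^TS=\mathbf 1^T$. To control their negative entries, we use the following consequence of (4) and Assumption 4.

**Proposition 1.** *The rows of $R$ can be ordered so that all off-diagonal entries are at most $\epsilon$.*

The proof takes a few lines and is given in the Appendix. Reordering the columns of $A$ together with the rows of $S$ reorders the rows of $R$, and changes neither $AS$ nor $Z$. We may thus assume that $r_{lm}\le\epsilon$ for $l\ne m$, and hence that $r_{ll}\ge1-N\epsilon$.

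**Fact 1.** *Every entry of $Z$ is at least $-\eta$.*

To see this, let $z$ be a column of $Z$ whose smallest entry $z_l=-\mu$ is negative. The numbers $z_m+\mu$ are non-negative and sum to $1+N\mu$. Since $Rz$ is a column of $S$,
$$
0\le(Rz)_l\le-r_{ll}\,\mu+\sum_{m\ne l}r_{lm}(z_m+\mu)\le-(1-N\epsilon)\mu+\epsilon(1+N\mu).
$$
This says that $(1-2N\epsilon)\mu\le\epsilon$, which is Fact 1.

We can now finish the proof. Fix a pixel $j$ and choose $i$ with $g_{ji}=\gamma_j$. By Assumption 2, the support of $\bar s'_i$ lies in a set $\mathcal J$ of exactly $K$ indices. For $l\in\mathcal J^c$, the identities $\bar SG=ZG=\bar S'$ give
$$
\sum_t g_{ti}\,\bar s_{lt}=\sum_t g_{ti}\,z_{lt}=0.
$$
The first sum has non-negative terms, so $\bar s_{lj}=0$. The second sum and Fact 1 give
$$
0\le\gamma_j(z_{lj}+\eta)\le\sum_t g_{ti}(z_{lt}+\eta)=\eta,
$$
so $|z_{lj}|\le\eta/\gamma_j$. The vector $d=z_j-\bar s_j$ therefore satisfies
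$$
\|d^{\mathcal J^c}\|_2\le\frac{\eta}{\gamma_j}\sqrt{N-K}. \tag{6}
$$
By (5) we also have $\bar A'_{\mathcal J}d^{\mathcal J}=-\bar A'_{\mathcal J^c}d^{\mathcal J^c}$, whence $\|d^{\mathcal J}\|_2\le\kappa_K\|d^{\mathcal J^c}\|_2$. Consequently,
$$
\|\bar A\bar s_j-As_j\|_2=\|\bar Ad\|_2\le\sigma_{\max}(\bar A)\sqrt{1+\kappa_K^2}\;\|d^{\mathcal J^c}\|_2,
$$
and (6) yields (2). ∎

Several ingredients above come from [6]: the stochastic matrix $R$, the statement of Proposition 1 (their Proposition 2) with the two entrywise estimates behind it, and the final passage from $\mathcal J^c$ to $\mathcal J$. The pairing of HS supports with the Kruskal rank goes back to [3], and testing an extreme coordinate is a classical device for diagonally dominant matrices.

The simplification comes from Fact 1 and the way it is used. Liu, Wu and Ma also bound one term of a non-negative average, but they do so for $S$, and must then transfer the estimate through $R^{-1}$ block by block. For $Z$ the average is exactly zero, so a lower bound on the entries gives the upper bound as well, and nothing is left to transfer.

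## 6 Can the Bound Be Improved?

The right-hand side of (2) cannot be multiplied by any absolute constant smaller than one. We show this by adapting the example of [6, Sec. 6] to unequal spatial weights. Let $M=N=2$, $F=[\,1\ \ 1\,]$, $0<\delta<1/10$ and $\delta\le\gamma<1$, and take
$$
\bar A=\begin{bmatrix}1-\delta&\delta\\ \delta&1-\delta\end{bmatrix},\qquad
\bar S=\begin{bmatrix}1&1&0\\0&0&1\end{bmatrix},\qquad
G=\begin{bmatrix}\gamma&0\\1-\gamma&0\\0&1\end{bmatrix}.
$$
Then $\bar S'=I$, $\bar A'=[\,1\ \ 1\,]$, $K=\kappa_K=\sigma_{\max}(\bar A)=1$ and $\epsilon=\delta/(1-2\delta)<1/8$. All four assumptions hold, and $\eta=\delta/(1-6\delta)$. The feasible pair
$$
A=I,\qquad S=\begin{bmatrix}1-\delta/\gamma&1&\delta\\ \delta/\gamma&0&1-\delta\end{bmatrix}
$$
has $FAS=[\,1\ \ 1\ \ 1\,]=Y_{\rm M}$ and $ASG=\bar A=Y_{\rm H}$, so it minimizes (1).

The error at the first pixel is $\sqrt2\,\delta(1-\gamma)/\gamma$, whereas (2) allows $\sqrt2\,\eta/\gamma$. Their ratio is $(1-\gamma)(1-6\delta)$, which tends to one as $\delta,\gamma\to0$. The example also shows that the factor $1/\gamma_j$ is needed. It does not address whether the dependence on $N$ and $K$ is optimal.

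## 7 Conclusion

We gave a short proof of the CoSMF recovery theorem of Liu, Wu and Ma, with a smaller error bound. Pure pixels and spectral dominance make the coefficients of the reconstruction almost non-negative. The HS image then forces the coefficients of absent materials to be small, and the MS image controls the others.

## Appendix

### A Proof of Proposition 1

Each column $i$ of $R$ sums to one, so it has an entry $r_{pi}\ge1/N$ in some row $p=p(i)$. Let $j\ne i$. By Assumption 4, there is a band $k$ with
$$
1-N\bar a_{ki}>0,\qquad 1-\bar a_{kj}\le\epsilon(1-N\bar a_{ki}).
$$
From (4) we have $\bar a_{ki}\ge a_{kp}r_{pi}\ge a_{kp}/N$. Using (4) again, together with $a_{kq}\le1$, we get
$$
(1-N\bar a_{ki})\,r_{pj}\le(1-a_{kp})\,r_{pj}\le\sum_q(1-a_{kq})\,r_{qj}=1-\bar a_{kj}.
$$
Hence $r_{pj}\le\epsilon$. As $\epsilon<1/N$, row $p(i)$ has exactly one entry above $\epsilon$, and that entry is in column $i$. The rows $p(1),\dots,p(N)$ are therefore distinct, and this is the required order. ∎
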